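# AN INERTIAL HALPERN-TYPE ALGORITHM WITH UNRESTRICTED ORDER OF STEPS FOR MINIMIZATION AND SPLIT NULL POINT PROBLEMS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial Halpern-type algorithm of Tiammee and Tiammee performs a proximal step, a Landweber-type step and a resolvent step in every iteration. We allow each step to be skipped for arbitrarily long periods, provided that it is performed infinitely often. Suppose that a common solution exists, the Landweber step size lies in the usual range, the inertial terms are negligible relative to the Halpern weights, and the nonzero resolvent parameters are bounded away from zero. When the last two steps share their parameter, we give a necessary and sufficient condition on the weights for strong convergence on all problems. When the three steps come in an arbitrary order, we prove strong convergence under an additional condition on the weights, which can always be met online. An example in $\ell^2$ shows that this condition cannot be dropped, that the result fails for four steps, and that without the Halpern term even weak convergence can fail. It also gives four closed convex sets with a common point for which an unrestricted product of projections does not converge weakly.

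*2020 Mathematics Subject Classification.* 47H05, 47H09, 47J25, 65K10.

*Key words and phrases.* Split null point problem, convex minimization, Halpern iteration, unrestricted products, strong convergence.

## 1. Introduction

In what follows, $\mathcal H$, $\mathcal H_1$ and $\mathcal H_2$ are real Hilbert spaces, $I$ is the identity, and $\rightharpoonup$ denotes weak convergence. The function $g:\mathcal H_1\to(-\infty,\infty]$ is proper, convex and lower semicontinuous.

A classical way to minimize $g$ is to iterate the map
$$\operatorname{prox}_{\eta g}x=\operatorname*{argmin}_{v\in\mathcal H_1}\Big[g(v)+\frac1{2\eta}\|v-x\|^2\Big],\qquad \eta>0 .$$
If a minimizer exists, the iterates converge weakly [16], but possibly not in norm [11]. Halpern's device [12] of averaging with a fixed anchor $u$ restores norm convergence.

Let $A:\mathcal H_1\to\mathcal H_2$ be bounded and linear, and let $B_i$ be maximal monotone on $\mathcal H_i$. The *split null point problem* of Byrne et al. [8] asks for a point of
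$$\Omega:=\{x\in\mathcal H_1: 0\in B_1x,\ 0\in B_2(Ax)\}.$$

In 2025, Tiammee and Tiammee [18] combined these two problems with an inertial term of the kind studied in [1]. Their scheme is
$$\begin{cases}
y_n=x_n+\theta_n(x_n-x_{n-1}),\qquad z_n=\operatorname{prox}_{\eta_ng}y_n,\\
x_{n+1}=\alpha_nu+(1-\alpha_n)J^{B_1}_{\lambda_n}\big(z_n+\gamma A^*(J^{B_2}_{\lambda_n}-I)Az_n\big),
\end{cases}\tag{1.1}$$
where $\theta_n\|x_n-x_{n-1}\|\le\tau_n$. Put $\Theta:=\operatorname{argmin}g\cap\Omega$. Their Theorem 3.2 gives $x_n\to P_\Theta u$ when $\Theta\ne\emptyset$, $0<\gamma<2/\|A\|^2$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and
$$\inf_n\eta_n>0,\qquad \liminf_{n\to\infty}\lambda_n>0.\tag{1.2}$$
The inertial hypothesis printed there is $\tau_n\to0$, but the proof uses $\tau_n=o(\alpha_n)$; see Remark 3.7.

Condition (1.2) makes all three steps act in every iteration. Halpern-type theorems are also known for cyclic orders [3] and for orders in which every operator recurs within a bounded number of iterations [9]. Recently, Sulaver [17] studied a related split viscosity scheme whose parameters may tend to zero. There, the iterations at which some step is too weak relative to $\alpha_n$ must carry finite total weight, so the steps still act together at essentially all iterations.

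Much less is known when there is no bound on the waiting time for an operator. Unrestricted products of finitely many orthogonal projections converge weakly, by a theorem of Amemiya and Ando [2], but norm convergence can fail for three subspaces [14, 15]. For projections onto closed convex sets with a common point, weak convergence is known for up to three sets; see [7, 10]. The general case is recorded as open by Borodin and Kopecká [6].

In this article we remove (1.2) and impose no bound on the waiting times. We divide the iterations into *sweeps*, each ending as soon as all three steps have been performed, and write $a_k$ for the sum of the $\alpha_n$ over the $k$th sweep. Keep the assumptions on $\Theta$ and $\gamma$, let $\tau_n=o(\alpha_n)$, and suppose that the nonzero resolvent parameters are bounded away from zero. In Section 3 we prove the following.

- The scheme (1.1), with a zero parameter meaning that the step is skipped, converges to $P_\Theta u$ for all problems if and only if $a_k\to0$ and $\sum a_k=\infty$.
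- If the three steps are skipped independently, the same conditions suffice provided that no $a_k$ dominates its neighbours, for instance if $\{a_k\}$ is nonincreasing. Such weights can be chosen online for every order.

The main theorem also allows the nonzero parameters to tend to zero slowly. In Section 4 we show that the extra condition in the second statement cannot be omitted, and that the statement is false for four steps. The same example answers the weak convergence question negatively for four convex sets. We know of no earlier answer to that question.

## 2. Preliminaries

The facts in this paragraph and the next can be found in [4]. The projection onto a nonempty closed convex set $C\subset\mathcal H$ satisfies
$$\langle x-P_Cx,\,y-P_Cx\rangle\le0\qquad(y\in C).\tag{2.1}$$
For a maximal monotone operator $B$ and $r>0$, let $J_r^B=(I+rB)^{-1}$. Both $J_r^B$ and $I-J_r^B$ are firmly nonexpansive, the fixed points of $J_r^B$ are the zeros of $B$, and $(x-J_r^Bx)/r\in B(J^B_rx)$. If $w_j\in Bv_j$, $v_j\rightharpoonup v$ and $w_j\to0$, then $0\in Bv$.

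We have $\operatorname{prox}_{rg}=J_r^{\partial g}$, and $z=\operatorname{prox}_{rg}x$ satisfies
$$\|x-p\|^2-\|z-p\|^2\ge\|x-z\|^2+2r\,(g(z)-g(p))\qquad(p\in\operatorname{dom}g).\tag{2.2}$$
We also use the elementary inequality
$$\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle.\tag{2.3}$$

**Lemma 2.1** ([19]). *Let $s_n,\delta_n\ge0$ and $\beta_n\in[0,1]$ satisfy $s_{n+1}\le(1-\beta_n)s_n+\delta_n$. If $\sum\beta_n=\infty$ and $\sum\delta_n<\infty$, then $s_n\to0$.*

## 3. Main results

We work in the following setting.

- $A$, $B_1$, $B_2$ and $g$ are as in Section 1.
- $\gamma>0$ and $\gamma\|A\|^2<2$.
- $F_1:=\operatorname{argmin}g$, $F_2:=A^{-1}(B_2^{-1}0)$ and $F_3:=B_1^{-1}0$.
- $\Theta=F_1\cap F_2\cap F_3$ is nonempty, $u\in\mathcal H_1$, and $x^*:=P_\Theta u$.
- $N(x):=\|x-x^*\|^2$.

For $r>0$, the maps
$$T^1_r=\operatorname{prox}_{rg},\qquad T^2_r=I+\gamma A^*(J^{B_2}_r-I)A,\qquad T^3_r=J^{B_1}_r$$
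are called *steps* of types 1, 2 and 3. We put $T_0^i=I$ and do not count this as a step. The *strength* of $T^i_r$ is $\min\{1,r\}$ for $i=1$ and $\min\{1,r^2\}$ for $i=2,3$; these are the scales that appear in [17]. It is sometimes convenient to regard $T^3_rT^2_r$ as a single step of type 4, with strength $\min\{1,r^2\}$ and $F_4:=\Omega$.

Let $\{\alpha_n\}\subset[0,1)$ and $\{\eta_n\},\{\sigma_n\},\{\lambda_n\},\{\tau_n\},\{\mu_n\}\subset[0,\infty)$. We always assume that each of $\{\eta_n\}$, $\{\sigma_n\}$, $\{\lambda_n\}$ has infinitely many nonzero terms.

**Algorithm 1** (Inertial Halpern method with unrestricted order)

1. Choose $x_0,x_1\in\mathcal H_1$.
2. For $n\ge1$, put $\theta_n=\min\{\mu_n,\tau_n/\|x_n-x_{n-1}\|\}$ if $x_n\ne x_{n-1}$, and $\theta_n=\mu_n$ otherwise.
3. With $S_n:=T^3_{\lambda_n}T^2_{\sigma_n}T^1_{\eta_n}$, compute
$$y_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)S_ny_n .$$

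For positive parameters with $\sigma_n=\lambda_n$, this is (1.1).

Put $n_1=1$, and let $n_{k+1}$ be the least integer such that steps of all three types occur in the iterations $n_k\le n<n_{k+1}$. These iterations form the $k$th *sweep*. Its *weight* is
$$a_k:=\sum_{n_k\le n<n_{k+1}}\alpha_n .$$
The notation $\tau_n=o(\alpha_n)$ means that $\tau_n\le\varepsilon_n\alpha_n$ for some $\varepsilon_n\to0$.

**Lemma 3.1.** *Every step of type $i$ is nonexpansive and fixes each point of $F_i$. Let $T_j$ be steps of a fixed type $i$ with strengths $s_j$. If $v_j\rightharpoonup q$ and $N(v_j)-N(T_jv_j)=o(s_j)$, then $v_j-T_jv_j\to0$ and $q\in F_i$.*

*Proof.* Put $W=I-J_r^{B_2}$. Since $W$ is firmly nonexpansive,
$$\|T_r^2x-T_r^2y\|^2\le\|x-y\|^2-\gamma(2-\gamma\|A\|^2)\|WAx-WAy\|^2.\tag{3.1}$$
Together with Section 2, this gives the first assertion.

Let $r_j$ be the parameter of $T_j$. For type 1, (2.2) gives $v_j-T_jv_j\to0$ and $g(T_jv_j)\to\min g$. Hence $q\in F_1$ by weak lower semicontinuity.

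For type 3, firm nonexpansiveness gives $\|v_j-T_jv_j\|^2=o(s_j)$. Thus $T_jv_j\rightharpoonup q$, and the elements $(v_j-T_jv_j)/r_j$ of $B_1(T_jv_j)$ tend to zero. Hence $q\in F_3$.

For type 2, put $w_j=Av_j-J_{r_j}^{B_2}Av_j$. By (3.1) with $y=x^*$, we have $\|w_j\|^2=o(s_j)$. Therefore $v_j-T_jv_j=\gamma A^*w_j\to0$, and the elements $w_j/r_j$ of $B_2(Av_j-w_j)$ tend to zero. Hence $0\in B_2(Aq)$.

For type 4, apply the cases of types 2 and 3 in turn. □

An *orbit* is a finite sequence of points, each obtained from its predecessor by a step. Consider a sequence of orbits lying in a bounded set, with first points $v_j$ and last points $v_j'$. We call it *lossless* if
$$N(v_j)-N(v'_j)=o(s_j),$$
where $s_j$ is the least strength used in the $j$th orbit ($s_j=1$ if there is no step). Since $N$ does not increase along an orbit, suborbits of a lossless sequence again form a lossless sequence.

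The next lemma puts no restriction on the lengths of the orbits. Related arguments for weak limits of products of projections appear in [6, 10].

**Lemma 3.2.** *Suppose that each orbit of a lossless sequence uses at most two types of steps. If $v_j\rightharpoonup q$ and $v_j'\rightharpoonup q'$, then*
$$\|q'-q\|^2\le2\big(N(q')-N(q)\big).$$

*Proof.* Suppose first that $q\in F_i$ for every type $i$ that is used. Then $\|v_j'-q\|\le\|v_j-q\|$, that is,
$$2\langle v_j'-v_j,\,q-x^*\rangle\ge N(v_j')-N(v_j).$$
In the limit, $\langle q'-q,q-x^*\rangle\ge0$. Hence
$$\|q'-q\|^2\le N(q')-N(q).\tag{3.2}$$

In general, pass to a subsequence along which the set of types and the type $i$ of the first step are constant. (If there are no steps, then $q=q'$.) Lemma 3.1 gives $q\in F_i$. If no other type occurs, (3.2) applies.

Otherwise, let $w_j$ be the point at which the second type $i'$ is first applied. We may assume that $w_j\rightharpoonup w$. Applying Lemma 3.1 to the steps immediately before and after $w_j$ gives $w\in F_i\cap F_{i'}$. Thus (3.2) applies both from $q$ to $w$ and from $w$ to $q'$, and
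$$\tfrac12\|q'-q\|^2\le\|w-q\|^2+\|q'-w\|^2\le N(q')-N(q).\qquad\square$$

**Lemma 3.3.** *Suppose that $\tau_n=o(\alpha_n)$. Then there are $R,K>0$ such that $\|x_n-x^*\|\le R$ for all $n$, and*
$$\Phi_n:=2K\sum_{l<n}\alpha_l-\|x_n-x^*\|$$
*is nondecreasing. Moreover, for $n<n'$ the point $v=S_{n'-1}\cdots S_nx_n$ satisfies*
$$\|v-x_{n'}\|\le\Phi_{n'}-\Phi_n,\qquad N(x_n)-N(v)\le2R(\Phi_{n'}-\Phi_n).\tag{3.3}$$

*Proof.* We have $\|y_n-x_n\|\le\tau_n\le c\alpha_n$ for some $c$. Hence
$$\|x_{n+1}-x^*\|\le(1-\alpha_n)\|x_n-x^*\|+\alpha_n(\|u-x^*\|+c),$$
and $\{x_n\}$ is bounded. Consequently $\|x_{n+1}-S_nx_n\|\le K\alpha_n$ for some $K$, which gives $\Phi_{n+1}-\Phi_n\ge K\alpha_n$.

Put $e=K\sum_{n\le l<n'}\alpha_l$. Nonexpansiveness gives $\|v-x_{n'}\|\le e\le\Phi_{n'}-\Phi_n$. Also,
$$0\le\|x_n-x^*\|-\|v-x^*\|\le\|x_n-x^*\|-\|x_{n'}-x^*\|+e\le\Phi_{n'}-\Phi_n .$$
This proves (3.3). □

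A *run* is a finite set of consecutive sweeps. A run occupying the iterations $n,\dots,n'-1$ is *$\delta$-quiet* if $\Phi_{n'}-\Phi_n\le\delta s$, where $s$ is the least strength used in it. A sweep is *$\varepsilon$-bad* if it contains an iteration $n$ with $\langle u-x^*,x_{n+1}-x^*\rangle>\varepsilon$.

We single out three situations:

- **(a)** $\sigma_n=\lambda_n$ for all $n$, as in (1.1);
- **(b)** $\mathcal H_1$ is finite-dimensional;
- **(c)** $\sup_k(n_{k+1}-n_k)<\infty$.

**Lemma 3.4.** *Suppose that $\tau_n=o(\alpha_n)$, and let $\varepsilon>0$. There is an integer $L$ with the following property. For every $M\in\mathbb N$ there is $\delta>0$ such that each $\delta$-quiet run of at most $M$ sweeps contains fewer than $L$ sweeps that are $\varepsilon$-bad. If (a), (b) or (c) holds, this is also true for $M=\infty$.*

*Proof.* There is $\rho>0$ such that
$$\|w-x^*\|\le R\ \text{ and }\ \langle u-x^*,w-x^*\rangle\ge\varepsilon\quad\Longrightarrow\quad\max_{i\le3}\operatorname{dist}(w,F_i)>\rho.\tag{3.4}$$
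Otherwise, weak compactness would give $w\in\Theta$ with $\langle u-x^*,w-x^*\rangle\ge\varepsilon$, contrary to (2.1). Fix $L>8R^2/\rho^2$.

Suppose that the assertion fails for some $M$. For every $j$ there is then a $(1/j)$-quiet run of at most $M$ sweeps in which we can mark $L$ bad sweeps. Start from the first iterate of this run and apply its steps without inertia or anchor. By (3.3), the resulting orbits form a lossless sequence and stay within $1/j$ of the corresponding iterates. Below we pass to subsequences finitely many times, so that all the points considered converge weakly.

Select one sweep in each run. Let $q$ and $q'$ be the weak limits of the first and last points of the corresponding suborbits, and let $w$ be a weak limit of intermediate points. Any part of a sweep consists of steps of at most two types, followed by at most three further steps. By Lemma 3.1, these last steps do not change weak limits. Applying Lemma 3.2 before and after the intermediate point, we obtain
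$$\|w-q\|^2\le2\big(N(w)-N(q)\big)\le2\big(N(q')-N(q)\big).\tag{3.5}$$
In particular, $N(q')\ge N(q)$.

If the selected sweeps are bad, we can choose $w$ with $\langle u-x^*,w-x^*\rangle\ge\varepsilon$. By (3.4), $\operatorname{dist}(w,F_i)>\rho$ for some $i$. Every sweep contains a step of type $i$, so Lemma 3.1 provides another intermediate limit $w'\in F_i$. Applying (3.5) to $w$ and $w'$ gives
$$N(q')-N(q)\ge\tfrac18\|w-w'\|^2>\rho^2/8.\tag{3.6}$$

In case (b) the limits are strong, so $N(q')=N(q)$. In case (c), Lemma 3.1 gives $q'=q$. Either conclusion contradicts (3.6).

In the remaining cases, the value of $N$ at the weak limit does not decrease from the end of one marked sweep to the start of the next. For $M<\infty$, we may assume that the number of intervening sweeps is constant and apply (3.5) to each of them. In case (a), only types 1 and 4 are needed, so Lemma 3.2 applies to the whole intervening suborbit.

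Adding (3.6) over the marked sweeps, we find a weak limit at which $N>L\rho^2/8>R^2$. This is impossible, since all the orbits lie in the ball of radius $R$ about $x^*$. □

Put $t_k=a_1+\dots+a_{k-1}$. When $\sum\alpha_n=\infty$, let $\omega_k\in(0,1]$ be the least strength used in the finitely many sweeps $l$ with $|t_l-t_k|\le1$.

**Theorem 3.5.** *In the setting of this section, let $\{x_n\}$ be generated by Algorithm 1. Assume that:*

(i) *$\tau_n=o(\alpha_n)$;*

(ii) *$\sum_n\alpha_n=\infty$;*

(iii) *$a_k/\omega_k\to0$;*

(iv) *one of* (a), (b), (c) *holds, or else*

**(d)** *for every $\zeta>0$ there is $M\in\mathbb N$ such that $a_k\le\zeta\sum_{|l-k|\le M}a_l$ for all large $k$.*

*Then $\{x_n\}$ converges strongly to $x^*=P_\Theta u$.*

If the nonzero values of $\eta_n,\sigma_n,\lambda_n$ are bounded away from zero, (iii) says only that $a_k\to0$. Condition (d) holds if $a_{k+1}/a_k\to1$. It also holds if $\{a_k\}$ lies between two positive multiples of a nonincreasing sequence.

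*Proof.* Call $E_m=\{k:m\le t_k<m+1\}$ the $m$th window. Since $a_k\to0$ and $t_k\to\infty$, its total weight tends to 1. We consider only $m$ so large that this weight lies in $[1/2,2]$. Let $s_m$ be the least strength used in $E_m$. We have $\omega_k\le s_m$ for $k\in E_m$, so (iii) gives
$$\max_{k\in E_m}a_k=o(s_m).\tag{3.7}$$

**Step 1.** Fix $\varepsilon>0$. We show that the total weight $b_m$ of the $\varepsilon$-bad sweeps in $E_m$ tends to zero.

Let $\delta>0$. Over $E_m$, the sequence $\Phi$ increases by at most $4K+R$. Remove from $E_m$ every sweep during which the integer part of $\Phi/(\delta s_m)$ changes. This removes $O(1/s_m)$ sweeps and leaves $O(1/s_m)$ runs, all of which are $\delta$-quiet. The constants depend on $\delta$ but not on $m$. By (3.7), any $O(1/s_m)$ sweeps of $E_m$ have total weight $o(1)$.

If (a), (b) or (c) holds, take $\delta$ from Lemma 3.4 with $M=\infty$. Each remaining run contains fewer than $L$ bad sweeps, so $b_m\to0$.

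If (d) holds, fix $\zeta>0$ and the corresponding $M$. Take $\delta$ from Lemma 3.4 for runs of at most $2M+1$ sweeps. The removed sweeps, together with the first $M$ and last $M$ sweeps of each remaining run, have total weight $o(1)$. For every other bad sweep $k$, the sum in (d) involves only sweeps of the same run. Each sweep $l$ occurs in fewer than $L$ of these sums, by Lemma 3.4 applied to the sweeps of its run within distance $M$ of $l$. Hence
$$b_m\le\zeta L\sum_{l\in E_m}a_l+o(1)\le2\zeta L+o(1).$$
Since $L$ does not depend on $\zeta$, again $b_m\to0$.

**Step 2.** By (2.3) and boundedness, there is $K'$ such that
$$N(x_{n+1})\le(1-\alpha_n)N(x_n)+e_n,$$
where
$$e_n:=K'\tau_n+2\alpha_n\max\{0,\langle u-x^*,x_{n+1}-x^*\rangle\}.$$
Let $c_m$ be the sum of $e_n$ over the iterations of $E_m$. By (i),
$$c_m\le4\varepsilon+2R\|u-x^*\|\,b_m+o(1).$$
Step 1 holds for every $\varepsilon>0$, so $c_m\to0$.

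Let $\nu_m$ be the value of $N(x_n)$ at the first iteration of $E_m$. Then $\nu_{m+1}\le\exp(-1/2)\,\nu_m+c_m$, and hence $\nu_m\to0$. Throughout $E_m$ we have $N(x_n)\le\nu_m+c_m$. Therefore $x_n\to x^*$. □

We first apply the theorem to the scheme (1.1).

**Corollary 3.6.** *Fix $\{\alpha_n\}$, $\{\eta_n\}$ and $\{\sigma_n\}=\{\lambda_n\}$, with the nonzero values of $\eta_n$ and $\lambda_n$ bounded away from zero. The following are equivalent.*

(1) *Algorithm 1 converges strongly to $P_\Theta u$ for all data in the setting of this section, all starting points, and all inertial parameters with $\tau_n=o(\alpha_n)$.*

(2) *$\sum_n\alpha_n=\infty$ and $a_k\to0$.*

*Proof.* Theorem 3.5 shows that (2) implies (1). For the converse, take $\mathcal H_1=\mathcal H_2=\mathbb R$, $A=I$, $\gamma=1$, $\tau_n=0$, $u=1$ and $x_1=0$.

If $g$, $B_1$ and $B_2$ are all zero, then $1-x_{n+1}=\prod_{l\le n}(1-\alpha_l)$ must tend to zero. Hence $\sum\alpha_n=\infty$.

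Next fix $i\in\{1,2,3\}$. Using the indicator function of $\{0\}$ or its subdifferential, make the steps of type $i$ equal to the zero map, and leave the other steps equal to $I$. Then $x_n\to0$, which forces $\alpha_n\to0$. For the sweeps in which type $i$ does not occur before the last iteration,
$$1-x_{n_{k+1}-1}=(1-x_{n_k})\prod_{n_k\le n<n_{k+1}-1}(1-\alpha_n).$$
Along these sweeps the product tends to 1, so $a_k\to0$. Every sweep is of this kind for some $i$. □

For example, if $\alpha_n=1/(n+1)$, condition (2) says exactly that $n_{k+1}/n_k\to1$.

**Remark 3.7.** Under (1.2), with positive parameters, every sweep is a single iteration and $a_k=\alpha_k$. Thus Corollary 3.6 contains [18, Theorem 3.2] with the hypothesis $\tau_n=o(\alpha_n)$.

The printed hypothesis $\tau_n\to0$ is not enough. On $\mathbb R$, take $g=0$, $B_1=B_2=0$, $u=0$ and $\alpha_n=1/(n+1)$. The sequence $x_n=n/(n+1)$ is generated by (1.1) with
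$$\tau_n=\tfrac{n+1}{n}x_{n+1}-x_n\to0,\qquad \theta_n=\mu_n=\tau_n/(x_n-x_{n-1}).$$
Its limit is 1, whereas $P_\Theta u=0$.

Next we show that suitable weights exist for every order of the steps.

**Corollary 3.8.** *Suppose that the nonzero values of $\eta_n,\sigma_n,\lambda_n$ are bounded away from zero. Put*
$$\alpha_n=\frac{2^{\,n_k-n-1}}{k}\qquad(n_k\le n<n_{k+1}),\tag{3.8}$$
*and let $\tau_n=o(\alpha_n)$. Then Algorithm 1 converges strongly to $P_\Theta u$.*

*Proof.* We have $1/(2k)\le a_k\le1/k$, so (ii), (iii) and (d) hold. □

The weight (3.8) depends only on which steps were performed before iteration $n$. Finally, we specialize to the split feasibility problem.

**Corollary 3.9.** *Let $C\subset\mathcal H_1$ and $Q\subset\mathcal H_2$ be closed and convex, with $\Theta=\operatorname{argmin}g\cap C\cap A^{-1}(Q)\ne\emptyset$. Let $\gamma>0$ satisfy $\gamma\|A\|^2<2$. Choose each $S_n$ arbitrarily from*
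$$\operatorname{prox}_g,\qquad I+\gamma A^*(P_Q-I)A,\qquad P_C,$$
*using each of the three infinitely often. With the weights (3.8) and $\tau_n=o(\alpha_n)$, Algorithm 1 converges strongly to $P_\Theta u$.*

*Proof.* Apply Corollary 3.8 to the normal cone operators of $C$ and $Q$, with parameters in $\{0,1\}$. □

## 4. A counterexample

This section shows the limits of Theorem 3.5.

**Theorem 4.1.** *There are convex 1-Lipschitz functions $\psi_1,\psi_2,\psi_3:\ell^2\to[0,\infty)$, vanishing at $0$, such that the maps $G_i=\operatorname{prox}_{g_i}$, where $g_i=\psi_i^2/2$, have the following properties.*

(1) *Some sequence $x_{n+1}=G_{i_n}x_n$, in which each index occurs infinitely often, does not converge weakly.*

(2) *There are $u\in\ell^2$ and finite products $W_m$ of the $G_i$, each containing all three maps, such that no sequence satisfying*
$$\xi_{m+1}=\tfrac1{m+1}u+\tfrac m{m+1}W_m\xi_m\qquad(m\ge1)$$
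*converges in norm.*

We first construct a polygonal path whose edges have three colours, and then make the maps $G_i$ follow a lift of it. The device of moving along quarter circles into new orthogonal directions by many small projections comes from Hundal [13]; see also [14, 15]. The link between alternating projections and proximal iterations was used for counterexamples in [5].

Colours are residues modulo 3, written $1,2,3$, and all congruences are modulo 3. A *chain* in $\ell^2$ is a finite sequence $q_0=0,q_1,\dots,q_J$ such that $J$ is a positive multiple of 3, the vectors $q_1,\dots,q_J$ are linearly independent, and the increments $d_j=q_j-q_{j-1}$ satisfy
$$\langle d_j,q_l\rangle>0\quad\text{for all }1\le j,l\le J\text{ with }l\not\equiv j+1\text{ or }l=J.\tag{4.1}$$
The edge $[q_{j-1},q_j]$ has colour $j$. By (4.1), $\langle d_j,\cdot\rangle\ge0$ on every edge of colour $j$. Chains exist: take $w\neq0$ and slightly perturb the last three terms of $0,w,2w,3w$.

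**Lemma 4.2.** *Let a chain end at $c$, let $f$ be a unit vector orthogonal to its vertices, and let $\delta>0$. The chain extends to a chain whose new vertices lie within $\delta$ of the quarter circle*
$$\{\cos\phi\;c+\sin\phi\,\|c\|f:\ 0\le\phi\le\pi/2\},$$
*and whose last vertex lies within $\delta$ of $\|c\|f$.*

*Proof.* Put $\phi=\pi/(2m+2)$ and
$$b_l=(\cos\phi)^{-2l}\big(\cos(l\phi)\,c+\sin(l\phi)\,\|c\|f\big),\qquad0\le l\le m.$$
As $m\to\infty$, the polygon $b_0b_1\dots b_m$ approaches the quarter circle and $b_m\to\|c\|f$. Moreover,
$$\langle d_j,b_l\rangle>0\ \text{ for all }j,l,\qquad\langle b_k-b_{k-1},b_l\rangle>0\ \text{ for }l\ge k-1.\tag{4.2}$$
The first inequality follows from $\langle d_j,c\rangle>0$. The second inner product is a positive multiple of $(\cos\phi)^{-2}\cos((l-k)\phi)-\cos((l-k+1)\phi)$, which is positive.

Fix a large $m$. Perturb $b_1,\dots,b_m$ slightly, keeping (4.2), so that $q_1,\dots,q_J=b_0,b_1,\dots,b_m$ are linearly independent.

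We extend the chain to $b_1$. Put $v=b_1-b_0$. In the span of these independent vectors, define $v_1,v_2,v_3$ by
$$\langle v_i,b_l\rangle=\tfrac13\langle v,b_l\rangle\quad(0\le l\le m),\qquad
\langle v_i,q_l\rangle=\begin{cases}1,&l\not\equiv i+1,\\ \langle v,q_l\rangle-2,&l\equiv i+1\end{cases}\quad(1\le l<J).$$
Then $v_1+v_2+v_3=v$. Append the increments $v_1/P,v_2/P,v_3/P$, repeated $P$ times.

The new vertices lie within $O(1/P)$ of $[b_0,b_1]$. On this segment, all the old functionals $\langle d_j,\cdot\rangle$ and the three functionals $\langle v_i,\cdot\rangle$ are positive. Hence, for large $P$, the extended sequence satisfies (4.1), and (4.2) also holds for its new increments.

These are finitely many strict inequalities. We may therefore perturb the new vertices other than $b_1$ so that all the nonzero vertices, together with $b_2,\dots,b_m$, are linearly independent. Repeat the construction for $b_2,\dots,b_m$. □

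**Lemma 4.3.** *In a separable Hilbert space $X$ there are a bounded sequence $\{w_k\}_{k\ge0}$ with $w_k\ne w_{k-1}$, colours $i(k)$ with $i(k)\ne i(k+1)$, summable numbers $\varepsilon_k\ge0$, and a vector $q\ne0$ such that:*

(1) *$\langle w_k-w_{k-1},y\rangle\ge-\varepsilon_k$ whenever $y\in[w_{l-1},w_l]$, $l>k$ and $i(l)=i(k)$;*

(2) *there are $k_1<k_2<\cdots$ with $w_{k_m-1}=0$ and $w_{k_m}=q$, and all three colours occur between $k_m$ and $k_{m+1}$.*

*Proof.* Let $X=\ell^2\oplus\ell^2$. Chains will lie in the first summand, and $\{h_r\}$ is an orthonormal basis of the second.

**Construction.** We build a sequence of chains, each extending the previous one. The $r$th chain ends at $c_r$, spans $V_r$, and has total length $\Lambda_r$. Start with $\|c_1\|\le1/2$, $\kappa_0=0$ and $\delta_0=1$.

Given the $r$th chain and $\kappa_{r-1}$, choose $0<\delta_r\le\delta_{r-1}$ with
$$\delta_r(1+\Lambda_r+\kappa_{r-1})\le2^{-r-1}.\tag{4.3}$$
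Extend the chain by Lemma 4.2 with $\delta=\delta_r$. Then $\|c_{r+1}\|\le\|c_r\|+\delta_r$, so all the $c_r$ have norm at most 1. Also, $\operatorname{dist}(c_{r+1},V_r^\perp)\le\delta_r$.

Define $e_1,e_2,e_3\in V_{r+1}$ by their inner products with the nonzero vertices of the extended chain:
$$\langle e_i,q_l\rangle=\begin{cases}0,&l\not\equiv i+1,\\-\langle c_r,q_l\rangle,&l\equiv i+1.\end{cases}$$
Their sum is $-c_r$. They are nonzero, because (4.1) gives $\langle c_r,q_l\rangle>0$ for $l=1,2,3$. Put
$$v_1=e_1,\qquad v_2=e_2+h_r,\qquad v_3=e_3,\qquad\kappa_r=\|v_1\|+\|v_2\|+\|v_3\|.$$
The indices of the vertices $c_r$ and $c_{r+1}$ are multiples of 3. Therefore
$$\langle v_i,c_r+h_r\rangle\ge0,\qquad\langle v_i,h_r\rangle\ge0,\qquad\langle e_i,c_{r+1}\rangle\ge-\delta_r.\tag{4.4}$$

Choose an integer $P_r\ge(\kappa_r+\kappa_r^2)/\delta_r$. The $r$th *return path* has three parts:

- the edge from $c_r$ to $c_r+h_r$, of colour 1;
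- the increments $v_2/P_r,v_3/P_r,v_1/P_r$, of colours $2,3,1$, repeated $P_r$ times;
- the edge from $2h_r$ to $0$, of colour 2.

The middle part stays within $\kappa_r/P_r$ of $[c_r+h_r,2h_r]$ and ends at $2h_r$.

The $r$th *excursion* is the $r$th chain followed by the $r$th return path. Let $\{w_k\}$ list the vertices of the successive excursions. This sequence is bounded, consecutive edges have different colours, and (2) holds with $q=q_1$.

**Proof of (1).** Let $Z_r$ be the convex set $[0,c_r]+V_r^\perp$. The edges added to the $s$th chain, and the $s$th return path, lie within $\delta_s$ of $Z_s$. If $s>r$, then $Z_s$ lies within $\delta_{s-1}$ of $V_{s-1}^\perp\subset Z_r$. Hence
$$\text{for }s\ge r,\text{ these added edges and this return path lie within }2\delta_r\text{ of }Z_r.\tag{4.5}$$
Let $\varepsilon_k$ be the least nonnegative number for which (1) holds. We estimate the sum of the $\varepsilon_k$ over the $r$th excursion.

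For an increment $d_j\in V_r$ of the $r$th chain, (4.1) shows that $\langle d_j,\cdot\rangle$ is nonnegative on all chain edges of its colour and on $Z_r$. By (4.5), these increments contribute at most $2\delta_r\Lambda_r$.

The first and last edges of the return path contribute nothing. Indeed, the $h_r$-coordinate is nonnegative along the whole path and is zero on later excursions.

It remains to consider the $P_r$ increments equal to $v_i/P_r$. A point $y$ on a later edge of colour $i$ is of one of three kinds.

- If $y$ is on the same return path, then (4.4) gives $\langle v_i,y\rangle\ge-\|v_i\|\kappa_r/P_r$.
- If $y$ is on an edge of colour $i$ of the $(r+1)$st chain, then $\langle v_i,y\rangle=0$.
- Otherwise $y\perp h_r$, and $y$ is within $2\delta_{r+1}$ of $Z_{r+1}$ by (4.5). Then (4.4) gives $\langle v_i,y\rangle=\langle e_i,y\rangle\ge-\delta_r-2\delta_{r+1}\|v_i\|$.

These increments therefore contribute at most $\kappa_r^2/P_r+3\delta_r+2\delta_{r+1}\kappa_r$. The whole excursion contributes at most
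$$2\delta_r\Lambda_r+4\delta_r+2\delta_{r+1}\kappa_r,$$
which is summable in $r$ by (4.3). □

*Proof of Theorem 4.1.* We work in $X\oplus\ell^2\cong\ell^2$, with an orthonormal basis $f_0,f_1,\dots$ of the second summand. Add $2^{-k}\|w_k-w_{k-1}\|$ to $\varepsilon_k$. The sequence remains summable, and Lemma 4.3(1) now holds for every $y$ within $2^{-l}$ of $[w_{l-1},w_l]$.

**Step 1: a curve.** For a sufficiently large constant $\rho$, define $\rho_k\ge1$ by
$$\rho_k^2=\rho^2-\|w_k\|^2-2\sum_{l\le k}\varepsilon_l .$$
Let $o_k$ be the point of the line through $w_{k-1}$ and $w_k$ with $\langle w_k-w_{k-1},o_k\rangle=-\varepsilon_k$. Then
$$\|w_{k-1}-o_k\|^2+\rho_{k-1}^2=\|w_k-o_k\|^2+\rho_k^2 .$$
We can thus define two arcs, both of colour $i(k)$:

- $\Gamma_k'$ is the quarter circle with centre $w_{k-1}$ from $w_{k-1}+\rho_{k-1}f_{k-1}$ to $w_{k-1}+\rho_{k-1}f_k$;
- $\Gamma_k''$ is the circular arc with centre $o_k$ from $w_{k-1}+\rho_{k-1}f_k$ to $w_k+\rho_kf_k$ on which the $f_k$-coordinate is positive.

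Both arcs have angle less than $\pi$, and their $X$-components lie in $[w_{k-1},w_k]$. On $\Gamma''_k$ the $f_k$-coordinate is at least 1. The arcs $\Gamma_1',\Gamma_1'',\Gamma_2',\dots$ form a curve $\Gamma$.

Divide each arc into equal subarcs by rays from its centre, and project its initial point successively onto these rays. This gives a polygon. If the angle $\phi$ is divided into $P$ parts, the distance to the centre shrinks altogether by the factor $\cos^P(\phi/P)$, which tends to 1. For the arcs of index $k$, choose $P$ so large that each segment, together with its subarc, has diameter at most $2^{-k}$.

We claim that every segment $[p,p^+]$ of these polygons satisfies
$$\langle p^+-p,\,y-p^+\rangle\ge0\tag{4.6}$$
for $y=0$ and for every $y$ on a later segment of the same colour.

Let $o$ be the centre of the arc. The vector $d=p^+-p$ is orthogonal to $p^+-o$ and points forward along the arc. We must therefore show that $\langle d,y-o\rangle\ge0$. For $y$ on the same polygon, this holds because the angle is less than $\pi$. For the other points $y$, including $0$, there are two cases.

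- On $\Gamma_k'$ we have $d=-af_{k-1}+bf_k$ with $a,b\ge0$. The $f_{k-1}$-coordinate of $y-o$ is zero and its $f_k$-coordinate is nonnegative.
- On $\Gamma_k''$ we have $d=a(w_k-w_{k-1})+bf_k$ with $a\ge0$. Since $i(k+1)\ne i(k)$, the $f_k$-coordinate of $y$ is zero. Hence $\langle d,y-o_k\rangle=a(\langle w_k-w_{k-1},y\rangle+\varepsilon_k)\ge0$.

This proves (4.6). Taking $y=0$ shows that the norm does not increase along any polygon. Each polygon starts in the ball of radius $\rho$ about $0$, so all of them lie in this ball.

**Step 2: the functions.** Enumerate all the segments in order as $[p_j,p_j^+]$, and put
$$\ell_j(x)=\frac{\langle p_j^+-p_j,\,p_j^+-x\rangle}{\|p_j^+-p_j\|}.$$
Choose tolerances $0<r_j<\|p_j^+-p_j\|$ whose sum over the segments of index $k$ is at most $2^{-k}$. Choose a decreasing sequence $\beta_j\in(0,1]$ with $2\rho\beta_{j+1}\le\beta_jr_j/2$. Define
$$\psi_i=\sup\big(\{0\}\cup\{\beta_j\ell_j:\text{segment }j\text{ has colour }i\}\big).$$
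By (4.6), $\psi_i(0)=0$. Thus $\psi_i$ is finite, nonnegative, convex and 1-Lipschitz.

Let $z$ lie on segment $j$, of colour $i$, at distance at least $r_j/2$ from $p_j^+$. At $z$, the earlier terms of the supremum are nonpositive by (4.6), and the later ones are at most $2\rho\beta_{j+1}$. Hence $\psi_i(z)=\beta_j\ell_j(z)$, and
$$\beta_j^2(z-p_j^+)\in\partial g_i(z).$$
It follows that $G_i$ maps the point of the segment at distance $r>r_j$ from $p_j^+$ to the point at distance $r/(1+\beta_j^2)$. Some positive power of $G_i$ therefore maps $p_j$ to within $r_j$ of $p_j^+$.

Since the $G_i$ are nonexpansive, errors at most add when these powers are composed. For each $k$, the tolerances contribute at most $2^{-k}$, and the gaps at the ends of the two polygons contribute at most $2\cdot2^{-k}$. Passing between an arc of index $k$ and its polygon costs at most $2^{-k}$. Consequently, if $p\in\Gamma_k'\cup\Gamma_k''$ and $p'$ is a later point of $\Gamma$, there is a finite product $W$ of the $G_i$ with
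$$\|Wp-p'\|\le8\cdot2^{-k}.\tag{4.7}$$
This product contains $G_i$ for every colour $i$ met between $p$ and $p'$.

**Step 3: proof of (1).** For $m\ge m_0$, consider in order the initial and final points of the arcs $\Gamma''_{k_m}$. Their $X$-components are alternately $0$ and $q$. Join consecutive points by the products in (4.7). If $m_0$ is large, the sum of all the errors is less than $\|q\|/3$.

The resulting sequence satisfies each of the inequalities $\langle x_n,q\rangle\le\|q\|^2/3$ and $\langle x_n,q\rangle\ge2\|q\|^2/3$ infinitely often. It does not converge weakly.

**Step 4: proof of (2).** The centres $o_{k_m}=-\varepsilon_{k_m}q/\|q\|^2$ tend to $0$, and the radii $R_m$ of $\Gamma''_{k_m}$ tend to some $R_\infty\ge1$. Put $u=2R_\infty^2q/\|q\|^2$. This point lies in the plane of each of these arcs.

The tangent line at the point of $\Gamma''_{k_m}$ with $X$-component $sq$ passes through $u$ exactly when
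$$\langle u-o_{k_m},\,sq-o_{k_m}\rangle=R_m^2 .$$
The solution $s=s_m$ tends to $1/2$. For large $m$ it thus determines a point $z_m\in\Gamma''_{k_m}$ that stays away from the ends of the arc. By tangency, for large $m$ there is $z_m'\in\Gamma''_{k_m}$ with
$$\Big\|\tfrac1mu+\tfrac{m-1}mz_m-z_m'\Big\|=O(m^{-2}).$$

By (4.7), choose $W_m$ containing all three maps such that $\|W_mz_m'-z_{m+1}\|\le8\cdot2^{-m}$. For the finitely many remaining $m$, put $W_m=G_3G_2G_1$. Then
$$\|\xi_{m+1}-z_{m+1}'\|\le\tfrac m{m+1}\|\xi_m-z_m'\|+O(m^{-2}).$$
Lemma 2.1 gives $\xi_m-z_m'\to0$. Comparing $f_{k_m}$-coordinates shows that $\|z_m'-z_{m+1}'\|\ge1$. Hence $\{\xi_m\}$ does not converge in norm. □

**Corollary 4.4.**

(1) *Condition* (iv) *cannot be omitted from Theorem 3.5, even when there is no inertia and all resolvent parameters belong to $\{0,1\}$.*

(2) *The analogue of Theorem 3.5 under* (d) *is false for four proximal steps, even with $a_k=1/(k+1)$.*

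(3) *There are four closed convex subsets of $\ell^2$ containing $0$, and a sequence of successive projections onto them, using each set infinitely often, that does not converge weakly.*

*Proof.* (1) Take $g=g_1$, $B_2=\partial g_2$, $B_1=\partial g_3$, $A=I$, $\gamma=1$ and $\tau_n=0$. Then $0\in\Theta$. Perform the factors of $W_1,W_2,\dots$, one per iteration. Put $\alpha_n=1/(m+1)$ at the last factor of $W_m$, and $\alpha_n=0$ otherwise.

Each $W_m$ contains all three types, so a sweep contains at most two nonzero weights. Thus (i)–(iii) hold. By Theorem 4.1(2), the iterates do not converge in norm.

(2) End each $W_m$ with a fourth step $\operatorname{prox}_0=I$, and place the weight $1/(m+1)$ there. The sweeps for the four steps are then exactly these extended products, and Theorem 4.1(2) applies again.

(3) In $\ell^2\times\mathbb R$, let $C_i$ be the epigraph of $\psi_i$ for $i\le3$, and let $C_4=\ell^2\times\{0\}$. Since $\psi_i\ge0$, projecting $(x,0)$ onto $C_i$ amounts to minimizing $\|z-x\|^2+\psi_i(z)^2$ over $z$. Hence $P_{C_4}P_{C_i}(x,0)=(G_ix,0)$. Now apply Theorem 4.1(1). □

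## 5. Conclusion

The three steps of the inertial Halpern-type algorithm need not act together or recur within bounded gaps. Assume the setting of Section 3, $\tau_n=o(\alpha_n)$, and a positive lower bound on the nonzero resolvent parameters. For the original scheme with skipped steps, the conditions $a_k\to0$ and $\sum a_k=\infty$ are then necessary and sufficient for strong convergence on all problems. For three steps in an arbitrary order, the online weights (3.8) give strong convergence. This holds although the iteration without an anchor may fail to converge weakly, and the corresponding theorem for four steps is false.

For three independently skipped steps in infinite dimensions, we have shown that an additional condition is needed and that (d) suffices. We have not determined the weakest such condition.
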